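# HOW MANY DENOISING STEPS DOES A DIFFUSION ANOMALY DETECTOR NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-based anomaly detectors often perform best with a single denoising step. This *one-step optimality* has been proved for Gaussian mixtures whose modes are identified by the model and all have covariance $\lambda I$. We allow arbitrary covariances and ask how much extra steps can gain, and how many are needed to collect the gain. If the modes share a covariance, every inserted step strictly lowers the AUROC, in every dimension and for every additive anomaly. If they do not, the gain is less than half the Gini impurity of the covariances, and this bound is sharp. Collecting it can take order $\sqrt d$ steps in dimension $d$. We construct mixtures on which $O(\sqrt d)$ steps detect almost perfectly, while every schedule with $o(\sqrt d)$ steps, at every noise level, is close to chance. Conversely, $O(\sqrt d\log d)$ steps match any schedule on any Gaussian mixture to any fixed accuracy, and $O(\sqrt d)$ suffice when the positive eigenvalues are comparable. Calibrating scores within each mode restores one-step optimality.

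## 1 INTRODUCTION

A diffusion model trained on normal data detects anomalies by adding noise to a test sample, denoising it, and measuring the reconstruction error. Anonymous (2026), hereafter ODD, found across many benchmarks that one denoising step usually works best. Their explanation is *anomaly leakage*: later steps rebuild the anomaly. For mixtures with common covariance $\lambda I$, they prove that one step maximizes the area under the ROC curve (AUROC).

In that model, leakage is a scalar and the AUROC depends on one noncentrality parameter. With general covariances, each direction of each mode leaks at its own rate. Iterating then changes how directions are weighted in the score and how modes rank against one another. Either effect might help detection. We therefore ask: *how much can iteration gain over one step, and how many steps does it take to realize the gain?*

We answer both parts for Gaussian mixtures. Our contributions are:

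- We prove a monotonicity inequality for Gaussian quadratic forms, which extends one-step optimality to every shared covariance.
- We determine the largest possible gain from iteration when covariances differ.
- We show that the worst-case number of steps needed is of order $\sqrt d$, up to a logarithm when the spectrum is unrestricted.

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Problem Statement

**Data.** Normal samples follow $Q=\sum_{j=1}^M p_j\,\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^d$, with $p_j>0$. Each $\Sigma_j$ is nonzero and may be singular. An anomalous sample is a normal sample plus a fixed vector $a\ne0$. For independent labels $J,J'\sim p$, the *Gini impurity* of the covariances is
$$\Gamma:=\Pr(\Sigma_J\ne\Sigma_{J'}).$$
It is $0$ for a shared covariance and $1-\sum_jp_j^2$ for distinct ones.

**Metric.** The score of $x$ is $\|x-\hat x\|^2$, where $\hat x$ is its reconstruction. For independent anomalous and normal scores, $\mathrm{AUROC}:=\Pr(S^A>S^N)$. All modes are thus ranked together. We write $A_j$ for the same probability when both samples come from mode $j$.

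### 2.2 Diffusion Reconstruction

**Schedules.** A schedule is a sequence $\Pi=(\tau=t_0>\dots>t_K=0)$ with $\tau\in(0,1)$. The detector forms $x_\tau=(1-\tau)x+\tau\epsilon$, with $\epsilon\sim\mathcal N(0,I)$, and takes $K$ Euler steps along the optimal flow matching velocity. A schedule *refines* $\Pi$ if it has the same $\tau$ and contains every node of $\Pi$.

Put $\sigma_k=t_k/(1-t_k)$, $\sigma=\sigma_0$ and $y_k=x_{t_k}/(1-t_k)$. The optimal velocity is $(x_t-m)/t$, where $m$ is the posterior mean of the clean sample. The Euler iteration is therefore the DDIM update (Song et al., 2021):
$$y_0=x+\sigma\epsilon,\qquad y_{k+1}=\frac{\sigma_{k+1}}{\sigma_k}y_k+\Big(1-\frac{\sigma_{k+1}}{\sigma_k}\Big)m(y_k,\sigma_k),\qquad \hat x=y_K.\tag{1}$$

**Identified modes.** Unless stated otherwise, a sample from mode $j$ is denoised with
$$m_j(y,s)=\mu_j+\Sigma_j(\Sigma_j+s^2I)^{-1}(y-\mu_j).$$
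This is the optimal mode-conditional model. It satisfies ODD's assumptions of posterior anomaly invariance and prototype fidelity, and gives exactly their score distributions when $\Sigma_j=\lambda I$. Our lower bound also covers the *unconditional* optimal velocity, which averages the $m_j$ with their posterior weights.

**Residuals.** For an eigenvalue $\lambda>0$, define
$$\varphi_k=\arctan\frac{\sigma_k}{\sqrt\lambda},\qquad P(\lambda)=\prod_{k<K}\cos(\varphi_k-\varphi_{k+1}),\qquad u(\lambda)=\lambda\sin^2\varphi_0=\frac{\lambda\sigma^2}{\lambda+\sigma^2},$$
$$\ell(\lambda)=P\cos\varphi_0,\qquad w(\lambda)=\lambda\big[\sin^2\varphi_0+(P-\cos\varphi_0)^2\big].\tag{2}$$
Set $\ell(0)=w(0)=u(0)=0$. Here $\ell$ is ODD's leakage coefficient, and $u$ is the value of $w$ for one step.

**Lemma 2.1** (Residual law). *In an eigenbasis of $\Sigma_j$, with eigenvalues $\lambda_i$, the residual $x-\hat x$ has independent Gaussian coordinates of variance $w(\lambda_i)$. Their means are $0$ for normal samples and $(1-\ell(\lambda_i))a_i$ for anomalous ones. For $\lambda>0$, we have $\cos\varphi_0\le P\le1$ and $u\le w\le\min(2u,\sigma^2)$, and a proper refinement strictly increases $P$, $\ell$ and $w$.*

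Complete proofs of all results are in Appendix A.

## 3 FINDINGS: FROM ONE STEP TO $\sqrt d$ STEPS

**Finding 1: Anisotropy alone never makes iteration improve the AUROC.** With one shared covariance, inserting a step anywhere is strictly harmful.

**Finding 2: Unequal covariances can make iteration essential.** With two equally likely modes, iterating can raise the AUROC from about $3/4$ to about $1$. With many modes, it can raise it from about $1/2$ to about $1$. Tuning the noise level of the one-step detector does not close these gaps.

**Finding 3: The gain comes from aligning the modes.** Iteration inflates the normal error of different modes by different factors, which can bring their scores to a common level. With $K$ steps, the levels can remain order $d/K$ apart, while each score fluctuates by order $\sqrt d$. This is the source of the threshold $K\asymp\sqrt d$.

## 4 UNDERSTANDING THE VALUE OF EXTRA STEPS

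### 4.1 How Much Can Iteration Gain?

Refinement shrinks the anomalous mean and raises the variances of both residuals by unequal factors. The following inequality controls such changes. Products of vectors are coordinatewise.

**Theorem 4.1** (Noise lowers the AUROC of a norm test). *Let $G,G'$ be independent standard Gaussian vectors, $b\in\mathbb R^d\setminus\{0\}$ and $w\in[0,\infty)^d\setminus\{0\}$. Then*
$$\Pr\big(\|b+\sqrt w\,G\|>\|\sqrt w\,G'\|\big)$$
*is nondecreasing in each $|b_i|$ and strictly decreasing in each $w_i$.*

*Proof sketch (complete proof in §A.2).* The anomaly adds an independent nonnegative variable to the score. This variable is a martingale when a noise variance is viewed as time, and the AUROC is the expectation of a concave function of it. □

**Theorem 4.2** (Gini law). *If $\Pi'$ properly refines $\Pi$, then $A_j(\Pi')<A_j(\Pi)$ for every $j$, and*
$$\mathrm{AUROC}(\Pi')<\mathrm{AUROC}(\Pi)+\Gamma/2.\tag{3}$$

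**Remarks.** When $\Gamma=0$, one step is the unique optimum at each $\tau$. ODD's Theorem 4.7 is the case $\Sigma_j=\lambda I$. Theorem 4.5 shows that $\Gamma/2$ cannot be lowered for any choice of weights.

Even for a single Gaussian, the conclusion cannot be obtained by comparing ROC curves pointwise.

**Proposition 4.3** (ROC curves can cross). *For every $\Pi$ with $K\ge2$ and every $\alpha\in(0,1)$, there are a Gaussian on $\mathbb R^3$ and an anomaly for which, at false positive rate $\alpha$, $\Pi$ has a strictly higher true positive rate than one step from the same $\tau$.*

### 4.2 Order $\sqrt d$ Steps Can Be Necessary

Write $\rho(\lambda)=w(\lambda)/\lambda$. For $\gamma\in(0,1)$, define
$$R(\Pi)=\frac{\rho(1)}{\rho(\gamma)},\qquad R^\star=\sup_\Pi R(\Pi),$$
where the supremum runs over all schedules and noise levels. The ratio $R$ measures how selectively a schedule inflates the error in high-variance directions.

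**Lemma 4.4** (Selective inflation is slow). *There is an absolute constant $\gamma\in(0,1/32]$ such that $1.95\le R^\star\le2$ and every $K$-step schedule satisfies*
$$R^\star-R(\Pi)\ge\frac1{30K}.$$
*Moreover, $R(\Pi)>1.9$ implies $\ell(1)<1/19$.*

We use this to build modes whose normal scores align only when $R$ is very close to $R^\star$.

**Theorem 4.5** (Step lower bound). *There are absolute constants $c,c'>0$ with the following property. Fix $M\ge2$, weights $p$ and $\varepsilon\in(0,1)$. For all large $d$, there are distinct diagonal covariances with entries in $\{0,\gamma,1\}$, and an anomaly $a$, such that:*

1. *some schedule with at most $c'\sqrt d/\varepsilon$ steps has $\mathrm{AUROC}\ge1-\varepsilon$;*
2. *every schedule with at most $c\sqrt{\varepsilon d}/M$ steps, at every noise level, has $\mathrm{AUROC}\le1-\Gamma/2+\varepsilon$.*

*For any $\bar\tau<1$, the means can be chosen so that both statements also hold for the unconditional optimal velocity, with the second restricted to $\tau\le\bar\tau$.*

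**Remarks.** For equal weights, $1-\Gamma/2=\frac12+\frac1{2M}$. The successful schedule is tailored to the data, but its competitors may be tailored too.

### 4.3 About $\sqrt d$ Steps Always Suffice

**Theorem 4.6** (Step upper bound). *Fix a mixture, a schedule $\Pi$ and $\varepsilon\in(0,1)$. Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue over all modes. Deleting interior nodes of $\Pi$ yields a schedule $\tilde\Pi$ with at most*
$$\min\Big\{\frac{(5+\log\kappa)\sqrt d}{\varepsilon},\ \ \frac{c''\sqrt d\,\log(2d/\varepsilon)}{\varepsilon^2}\Big\}$$
*steps such that $\mathrm{AUROC}(\tilde\Pi)\ge\mathrm{AUROC}(\Pi)-\varepsilon$ for every anomaly. Here $c''$ is an absolute constant.*

**Remarks.** Neither bound depends on the number of modes. The mixtures in Theorem 4.5 have $\kappa=1/\gamma$, so the order $\sqrt d$ is exact for that class.

## 5 PUTTING THE GINI LAW INTO PRACTICE

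Modes can also be aligned directly, as Guo et al. (2024) proposed for multi-class detection. Let $F_j$ be the distribution function of the normal score in mode $j$, and replace each score $S$ from that mode by $F_j(S)$. This requires no anomalous data.

**Corollary 5.1** (Calibration restores one-step optimality). *The calibrated detector has $\mathrm{AUROC}^{\rm cal}=\sum_jp_jA_j$, which strictly decreases under proper refinement. If $\Pi_1$ is the one-step schedule with the same $\tau$ as $\Pi$, then*
$$1-\mathrm{AUROC}^{\rm cal}(\Pi_1)\le2\sqrt{1-\mathrm{AUROC}(\Pi)}.$$

Whenever some number of uncalibrated steps detects almost perfectly, one calibrated step does too.

## 6 RELATED WORK

**Denoising steps in anomaly detection.** ODD supplies our setting and the closest theorem. Zhang (2026) derives an exact leakage recursion for general denoisers. That work and Boudaghi et al. (2026) report that the benefit of one-step inference depends on the data. We know of no earlier bound on the AUROC gain from iteration or on the number of steps it requires. The observation that mismatched score distributions damage pooled AUROC, and the remedy of aligning them, are due to Guo et al. (2024).

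**Gaussian tools.** The angular view of DDIM appears in Salimans & Ho (2022), and Hurault et al. (2026) study first-order discretization errors in sampling. The compound Poisson part of a noncentral chi-square variable is classical (Siegel, 1979), as is its semigroup (Feller, 1951). Monotonicity in the mean in Theorem 4.1 is also standard (Anderson, 1955). The new part is monotonicity in each variance.

## 7 CONCLUSION

For Gaussian mixtures with identified modes, one step is optimal whenever the modes share a covariance. Otherwise iteration can gain up to half the Gini impurity, and may need order $\sqrt d$ steps to do so. Our results concern exact velocities and sample-level scores, and the upper bounds assume identified modes. We leave open whether the logarithm in Theorem 4.6 is needed for unrestricted spectra.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

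Anonymous. Diffusion models are secretly one-step anomaly detectors. Submitted to ICLR 2027, 2026.

A. Boudaghi, A. Nemati, and H. Zare. FirstDiff: One-step diffusion-based anomaly detection for multivariate time series via initial noise prediction. arXiv:2608.15727, 2026.

W. Feller. Two singular diffusion problems. *Annals of Mathematics*, 1951.

J. Guo, H. Han, S. Lu, W. Zhang, and H. Li. Absolute-unified multi-class anomaly detection via class-agnostic distribution alignment. arXiv:2404.00724, 2024.

S. Hurault, T. Moreau, and G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

T. Salimans and J. Ho. Progressive distillation for fast sampling of diffusion models. *ICLR*, 2022.

A. F. Siegel. The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika*, 1979.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

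L. Zhang. SurvAD: How anomalies survive diffusion reconstruction. arXiv:2611.09997, 2026.

## A PROOFS

### A.1 Proof of Lemma 2.1

In an eigendirection with $\lambda>0$, step $k$ of (1) multiplies $y_k-\mu_j$ by
$$\frac{\lambda+\sigma_k\sigma_{k+1}}{\lambda+\sigma_k^2}=\cos(\varphi_k-\varphi_{k+1})\frac{\cos\varphi_k}{\cos\varphi_{k+1}}.$$
The product of these factors is $\ell$. When $\lambda=0$, the last factor is zero. The residual coordinate is thus $(1-\ell)(x-\mu_j)_i-\ell\sigma\epsilon_i$, whose variance is
$$\lambda(1-\ell)^2+\sigma^2\ell^2=\lambda(1-2P\cos\varphi_0+P^2)=w.\tag{4}$$

Splitting a step increases $P$, since $\cos(\theta+\theta')<\cos\theta\cos\theta'$ for acute angles. One step has $P=\cos\varphi_0$, so $P\ge\cos\varphi_0$ always. By (2), $\ell$ and $w$ then increase with $P$. Finally, $P\le1$ gives $w\le2u/(1+\cos\varphi_0)$. This is at most $\min(2u,\sigma^2)$ because $u=\sigma^2\cos^2\varphi_0$. □

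### A.2 Proof of Theorem 4.1

For scalars $\beta,w\ge0$, let $C(\beta,w)$ be the nonnegative variable with
$$\mathbb E e^{-sC(\beta,w)}=\exp\Big(-\frac{\beta s}{1+2ws}\Big).$$
For $w>0$, it is a sum of $\mathrm{Poisson}(\beta/2w)$ independent exponentials of mean $2w$. For $w=0$, it equals $\beta$. Its mean is $\beta$ and its variance is $4\beta w$. Comparing Laplace transforms gives three facts.

- **(a)** $(b_i+\sqrt{w_i}G_i)^2$ has the law of $w_iG_i^2+C(b_i^2,w_i)$, with independent summands.
- **(b)** $C(\beta+\beta',w)$ is an independent sum of $C(\beta,w)$ and $C(\beta',w)$.
- **(c)** Draw $X\sim C(\beta,w)$ and then $X'\sim C(X,h)$. Then $X'\sim C(\beta,w+h)$ and $\mathbb E[X'\mid X]=X$.

For (c), substitute $s/(1+2hs)$ for $s$ in the transform.

Write $G_i'^2-G_i^2=2U_iV_i$, with $U,V$ independent standard Gaussian vectors. Given $U$, the sum $\sum_iw_i(G_i'^2-G_i^2)$ is centered Gaussian with variance $4\sum_iw_i^2U_i^2$. By (a), the probability in the theorem equals
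$$\mathbb E\,\Phi\Bigg(\frac{\sum_iC(b_i^2,w_i)}{2\big(\sum_iw_i^2U_i^2\big)^{1/2}}\Bigg),\tag{5}$$
where all variables are independent and $\Phi$ is the standard normal distribution function.

By (b), this is nondecreasing in $|b_i|$. Now increase $w_i$ in the numerator only. Since $\Phi$ is concave on $[0,\infty)$, (c) and Jensen's inequality show that (5) does not increase. Then increase $w_i$ in the denominator. This strictly decreases (5), because the numerator is positive with positive probability. □

### A.3 Proofs of Theorem 4.2 and Corollary 5.1

Lemma 2.1 and Theorem 4.1 give $A_j(\Pi')<A_j(\Pi)$.

By (a), we may write $S^A=N+C$ and $S^N=N'$. Here $C\ge0$, and $(J,N)$ and $(J',N')$ are independent copies of a label and its normal score. These scores have continuous laws, so
$$\mathrm{AUROC}=\tfrac12+\Pr(0\le N'-N<C).$$
The event $\Sigma_J=\Sigma_{J'}$ contributes $\sum_{j,k:\Sigma_j=\Sigma_k}p_jp_k(A_j-\frac12)$ to the last probability. This strictly decreases under proper refinement. For every schedule, the complementary event contributes between $0$ and
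$$\Pr(N\le N',\ \Sigma_J\ne\Sigma_{J'})=\Gamma/2,$$
where the equality is by exchangeability. This proves (3).

For the corollary, calibrated normal scores are uniform on $[0,1]$ in every mode. Hence $\mathrm{AUROC}^{\rm cal}=\mathbb E F_J(S^A)=\sum_jp_jA_j$.

Under $\Pi$, choose $q$ by continuity so that $\Pr(S^A\le q)=\Pr(S^N\ge q)=:z$. Independence gives $1-\mathrm{AUROC}(\Pi)\ge z^2$. Within a mode, $S^A\le S^N$ forces $S^A\le q$ or $S^N\ge q$. Therefore
$$\sum_jp_j(1-A_j(\Pi_1))\le\sum_jp_j(1-A_j(\Pi))\le2z.\qquad\square$$

### A.4 Proof of Proposition 4.3

Let $f$ and $\bar F$ be the density and survival function of $\chi_1^2$. Let $\bar F(q)=\alpha$ and fix $\beta\in(0,q)$. For $\theta\ge0$, let $T(\theta)$ be the true positive rate, at false positive rate $\alpha$, when the normal score is $G_1^2+\theta G_2^2$ and the anomaly adds $\beta$. The function $T$ is continuous.

The variable $G_2^2-1$ has mean $0$, variance $2$ and exponential tails. Taylor expansion gives, locally uniformly in $x>0$,
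$$\Pr\big(G_1^2+\theta(G_2^2-1)>x\big)=\bar F(x)-\theta^2f'(x)+O(\theta^3).$$
The threshold for this shifted score is thus $q-\theta^2f'(q)/f(q)+O(\theta^3)$, and
$$T(\theta)=T(0)+\theta^2f(q-\beta)\Big[\frac{f'(q)}{f(q)}-\frac{f'(q-\beta)}{f(q-\beta)}\Big]+O(\theta^3).$$
The bracket is positive because $f'(x)/f(x)=-\frac12-\frac1{2x}$. Hence the smallest maximizer $\theta^\star$ of $T$ on $[0,\frac12]$ is positive.

By Lemma 2.1, $w(\lambda)$ tends to $0$ as $\lambda\to0$ and to $\sigma^2$ as $\lambda\to\infty$. Choose $\lambda$ with $w(\lambda)=\sigma^2\theta^\star$ under $\Pi$. Since $K\ge2$, we have $u(\lambda)<w(\lambda)$, and so $T(u(\lambda)/\sigma^2)<T(\theta^\star)$.

Take $\Sigma=\mathrm{diag}(\lambda_0,\lambda,0)$ and $a=\sigma\sqrt\beta\,e_3$. As $\lambda_0\to\infty$, the true positive rates of one step and of $\Pi$ converge to these two values. Any large $\lambda_0$ works. □

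### A.5 Proof of Lemma 4.4

**Choice of $\gamma$.** For $\gamma<1$, Lemma 2.1 gives
$$\rho(1)\le2\sin^2\varphi_0(1),\qquad \sin^2\varphi_0(1)\le\sin^2\varphi_0(\gamma)\le\rho(\gamma)\le2.\tag{6}$$
Thus $R^\star\le2$. A fine schedule with large $\sigma$ has $\rho(1)>1.96$. For that fixed schedule, $\rho(\gamma)\to1$ as $\gamma\to0$, because $\cos\varphi_0\le P\le\cos\varphi_{K-1}\to0$. Fix $\gamma\le1/32$ small enough that this schedule has $R\ge1.95$.

**Shape of a competitive schedule.** If $R(\Pi)\le1.9$, the claimed gap holds. Suppose $R(\Pi)>1.9$, and evaluate angles at $\lambda=1$. By (2) and (6),
$$(P-\cos\varphi_0)^2>0.9\sin^2\varphi_0.$$
Since $P\le1$, it follows that $\ell(1)\le\cos\varphi_0<1/19$, and then that $P-\cos\varphi_0>0.94$.

In particular $P>\cos(\pi/8)$, so every step has angle less than $\pi/8$. Let $k_0$ be the last index with $\varphi_{k_0}\ge\pi/4$. Then $\sigma_{k_0}\ge1$ and
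$$\varphi_0-\varphi_{k_0}>\arccos(1/19)-3\pi/8>1/3.$$

**Room for improvement.** Define
$$H(\lambda)=-\sum_{k<k_0}\log\cos\big(\varphi_k(\lambda)-\varphi_{k+1}(\lambda)\big).$$
The bound $-\log\cos x\ge x^2/2$ and Cauchy–Schwarz give $H(1)\ge1/(18K)$.

The angle of a step is the integral of $\sqrt\lambda/(\lambda+s^2)$ over $[\sigma_{k+1},\sigma_k]$. For $s\ge1$, this integrand at $\lambda=\gamma$ is at most $2\sqrt\gamma$ times its value at $\lambda=1$. The power series of $-\log\cos x$ has nonnegative coefficients and starts at $x^2$. Hence $H(\gamma)\le4\gamma H(1)\le H(1)/8$.

Subdivide the first $k_0$ steps ever more finely. Then $P$ tends to $P^+=Pe^H\le1$, and $\rho$ tends to a limit $\rho^+$ with
$$\rho^+-\rho=(P^+-P)(P^++P-2\cos\varphi_0).$$
Since $PH\le P^+-P\le H$, we obtain
$$\rho^+(1)-\rho(1)\ge2(0.94)^2H(1)\ge1.7H(1),\qquad \rho^+(\gamma)-\rho(\gamma)\le H(1)/4.$$
The definition of $R^\star$ gives $\rho^+(1)\le R^\star\rho^+(\gamma)$. Using $R^\star\le2$,
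$$\rho(\gamma)\big(R^\star-R(\Pi)\big)\ge1.2H(1)\ge\frac1{15K}.$$
Finally, $\rho(\gamma)\le2$. □

### A.6 An Anti-Concentration Lemma

**Lemma A.1.** *Let $r$ be a centered Gaussian vector in $\mathbb R^d$ with variance at least $\nu>0$ in some direction. For $z\in\mathbb R$, $b\in\mathbb R^d$ and $\delta,x,h\ge0$:*

1. $\Pr(z\le\|r\|\le(1+\delta)z)\le\delta\sqrt d$;
2. $\Pr(\|b+r\|\le x)\le x/\sqrt\nu$;
3. $\Pr(z\le\|r\|\le z+h)\le2(h^2d/\nu)^{1/4}$.

*Proof.* In polar coordinates for a standard Gaussian, $\log\|r\|$ is $\log\chi_d$ plus an independent variable. The density of $\log\chi_d$ peaks at $\frac12\log d$, where Stirling's lower bound shows it is at most $\sqrt{d/\pi}$. This proves part 1. Part 2 follows by projecting onto the given direction. For part 3, split the interval at $x>0$ to get the bound $x/\sqrt\nu+h\sqrt d/x$, and optimize $x$. □

### A.7 Proof of Theorem 4.5

**Construction.** Let $n=\lfloor\gamma(d-1)/(2M)\rfloor$ and $L=11\sqrt{M/\varepsilon}$. The diagonal of $\Sigma_j$ consists of $jn$ ones, followed by $\lfloor(M-j)nR^\star/\gamma\rfloor$ copies of $\gamma$, followed by zeros. At most $2Mn/\gamma\le d-1$ entries are nonzero. Take $a$ parallel to $e_1$, with $\|a\|^2=L\sqrt n$.

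Fix a schedule and put $\Delta=R^\star-R(\Pi)$. The normal score of mode $j$, divided by $\rho(\gamma)$, has mean
$$MnR^\star-jn\Delta-\theta_j,\qquad 0\le\theta_j<\gamma,$$
and variance at most $2\big(4jn+2\gamma(M-j)n\big)\le8Mn$.

In the same units, by fact (a) of §A.2, the anomaly adds an independent variable with mean
$$\bar\beta=\|a\|^2(1-\ell(1))^2/\rho(\gamma)$$
and variance $4\bar\beta R(\Pi)$. By (4), $(1-\ell(1))^2\le\rho(1)$, so $\bar\beta\le2L\sqrt n$.

Let $Z_{jk}$ be the anomalous score from mode $j$ minus the normal score from mode $k$, divided by $\rho(\gamma)$. For large $n$, uniformly over schedules,
$$\big|\mathbb EZ_{jk}-(k-j)n\Delta-\bar\beta\big|\le1,\qquad \operatorname{Var}Z_{jk}\le17Mn.\tag{7}$$
Whenever $|\mathbb EZ_{jk}|\ge0.4L\sqrt n$, Chebyshev's inequality shows that $Z_{jk}$ has the sign of its mean except with probability at most $17M/(0.16L^2)<0.88\varepsilon$.

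**A successful schedule.** Choose $\Pi$ with $\Delta\le1/n$. For large $n$, Lemma 4.4 gives $\ell(1)<1/19$, so $\bar\beta\ge0.44L\sqrt n$. By (7), $\mathbb EZ_{jk}\ge0.4L\sqrt n$ for all $j,k$. Hence $\mathrm{AUROC}\ge1-0.88\varepsilon$.

Apply Theorem 4.6, proved independently below, with $\kappa=1/\gamma$ and tolerance $0.02\varepsilon$. This leaves at most $c'\sqrt d/\varepsilon$ steps and $\mathrm{AUROC}\ge1-0.9\varepsilon$.

**Short schedules.** Suppose $K\le\sqrt n/(90L)$, a range that includes $K\le c\sqrt{\varepsilon d}/M$ for an absolute $c>0$. Lemma 4.4 gives $n\Delta\ge3L\sqrt n$. For $j>k$, (7) yields $\mathbb EZ_{jk}\le-L\sqrt n+1\le-0.4L\sqrt n$. Therefore
$$\mathrm{AUROC}\le\Pr(J\le J')+0.9\varepsilon=1-\Gamma/2+0.9\varepsilon.$$

**The unconditional velocity.** Enlarge $\bar\tau$ to cover the successful schedule, and put $\bar\sigma=\bar\tau/(1-\bar\tau)$. Set $\mu_j=jDe_d$. It suffices to show that the two velocities give AUROCs differing by $o(1)$ as $D\to\infty$, uniformly over schedules with $\sigma\le\bar\sigma$.

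Suppose $\|y-\mu_j\|\le D/4$. Every covariance has norm at most $1$ and annihilates $e_d$. For $k\ne j$, the ratio of the noisy densities of modes $k$ and $j$ at level $s$ is therefore at most
$$(1+s^{-2})^{d/2}\exp\Big(\frac{D^2-9D^2}{32s^2}\Big)\le\exp\Big(-\frac{D^2-2d}{4s^2}\Big).$$
Also $\|m_k-m_j\|\le2MD$. For $s\le\bar\sigma$, this gives $\|m(y,s)-m_j(y,s)\|\le s\eta$, where
$$\eta=\sup_{0<s\le\bar\sigma}\frac{2MD}{s\min_jp_j}\exp\Big(-\frac{D^2-2d}{4s^2}\Big)\longrightarrow0.$$

On this ball, the two versions of step $k$ differ by at most $(\sigma_k-\sigma_{k+1})\eta$. The conditional step is $1$-Lipschitz and fixes $\mu_j$. Suppose $\|y_0-\mu_j\|\le D/8$ and $\bar\sigma\eta\le D/8$. Induction shows that both trajectories stay in the ball and end within $\sigma\eta$ of each other. The condition on $y_0$ holds with probability tending to one, uniformly in $\sigma\le\bar\sigma$, for both normal and anomalous inputs.

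On this event, the ranking of two samples can change only if their conditional residual norms differ by at most $2\sigma\eta$. Apply Lemma A.1(3) with $h=4\sigma\eta$ and $\nu=\sigma^2/(1+\bar\sigma^2)\le u(1)$. The probability is at most $2\big(16\eta^2d(1+\bar\sigma^2)\big)^{1/4}$, which tends to zero. □

### A.8 Proof of Theorem 4.6

**Step 1: thinning a schedule.** Let $\Lambda\subset(0,\infty)$. Suppose $g\ge0$ is integrable on $(0,\sigma)$ and satisfies $g(s)\ge\sqrt\lambda/(\lambda+s^2)$ there for every $\lambda\in\Lambda$. Put $\delta=\varepsilon/\sqrt d$.

Partition $[0,\sigma]$ into at most $1+\delta^{-1}\int g$ intervals, each of $g$-mass at most $\delta$. In each interval, keep only the smallest and largest node of $\Pi$. The resulting schedule $\tilde\Pi$ has at most
$$1+2\delta^{-1}\int_0^\sigma g\tag{8}$$
steps. Tildes will denote its quantities.

Each step of $\tilde\Pi$ either is a step of $\Pi$ or lies in one interval. For $\lambda\in\Lambda$, steps of the second kind have angles at most $\delta$, with sum at most $\pi/2$. The product of their cosines is at least $1-\pi\delta/4$. Thus $0\le P-\tilde P\le\delta$, and (2) gives
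$$w-\tilde w\le2\delta\lambda(1-\cos\varphi_0)\le2\delta\lambda\sin^2\varphi_0\le2\delta\tilde w\qquad(\lambda\in\Lambda).\tag{9}$$

For $0<\alpha\le\beta$, we will use
$$g_{\alpha,\beta}(s)=\min\Big\{\frac1{\sqrt\alpha},\frac1{2s},\frac{\sqrt\beta}{s^2}\Big\},\qquad \int_0^\infty g_{\alpha,\beta}\le2+\frac14\log\frac\beta\alpha.$$
This function dominates $\sqrt\lambda/(\lambda+s^2)$ on $(0,\sigma)$ whenever $\lambda\ge\alpha$ and $\min(\lambda,\sigma^2)\le\beta$.

**Step 2: the loss for a pair of modes.** Let $r^A=b+\sqrt w\,G$ be the anomalous residual in mode $j$ under $\Pi$. Let $r^N$ be an independent normal residual in mode $k$. Put $\nu_k=u(\|\Sigma_k\|_{\rm op})$ and, summing over eigenvalues of $\Sigma_j$,
$$\xi^2=\sum_{i:\lambda_i\notin\Lambda}\big(\sqrt{w_i}-\sqrt{\tilde w_i}\big)^2G_i^2.$$
Since $u\le\tilde w\le w\le2u$, we have $\mathbb E\xi^2\le\sum_{i:\lambda_i\notin\Lambda}u(\lambda_i)$.

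Thinning increases $|b_i|$ and decreases $w_i$, and a noncentral chi-square variable increases stochastically with its noncentrality. So for $\lambda_i\in\Lambda$, the variable $(\tilde r_i^A)^2$ stochastically dominates $(\tilde w_i/w_i)(r_i^A)^2$. By (9), this is at least $(r_i^A)^2/(1+\delta)^2$. For the other coordinates, $(\tilde r_i^A)^2$ stochastically dominates $(b_i+\sqrt{\tilde w_i}G_i)^2$.

By independence and the triangle inequality, $\|\tilde r^A\|$ stochastically dominates $(\|r^A\|-\xi)/(1+\delta)$. Also, $\|r^N\|$ stochastically dominates $\|\tilde r^N\|$. Conditioning on $G$ and applying Lemma A.1 and Jensen's inequality, the AUROC loss for this pair is at most
$$\Pr\Big(\frac{\|r^A\|-\xi}{1+\delta}\le\|r^N\|<\|r^A\|\Big)\le\varepsilon+2\Big(\frac{d\,\mathbb E\xi^2}{\nu_k}\Big)^{1/4}.\tag{10}$$

**Step 3: comparable eigenvalues.** Let $\Lambda=[\alpha,\beta]$ be the smallest interval containing all positive eigenvalues, and take $g=g_{\alpha,\beta}$. Then $\xi=0$, so the loss is at most $\varepsilon$. By (8), there are at most $(5+\log\kappa)\sqrt d/\varepsilon$ steps.

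**Step 4: arbitrary eigenvalues.** Put $B=d^2/\varepsilon^4$ and assign mode $j$ the level $h_j=\lfloor\log_B\nu_j\rfloor$. Call a level *heavy* if its modes have total weight at least $\varepsilon$. There are at most $1/\varepsilon$ heavy levels. Take
$$\Lambda=\bigcup_{h\text{ heavy}}\{\lambda:B^{h-2}\le u(\lambda)\le B^{h+1}\},\qquad g=\sum_{h\text{ heavy}}g_{B^{h-2},\,2B^{h+1}}.$$
This $g$ is admissible because $\frac12\min(\lambda,\sigma^2)\le u(\lambda)\le\lambda$. By (8), there are $O\big(\varepsilon^{-2}\sqrt d\log(2d/\varepsilon)\big)$ steps. Each pair $(j,k)$ falls into one of four cases.

- **$h_k\ge h_j+2$.** Every eigenvalue of $\Sigma_j$ has $u(\lambda_i)\le\nu_j\le\nu_k/B$. By (10), the loss is at most $\varepsilon+2(d^2/B)^{1/4}=3\varepsilon$.
- **$|h_k-h_j|\le1$ and $h_j$ is heavy.** Every eigenvalue of $\Sigma_j$ outside $\Lambda$ has $u(\lambda_i)<B^{h_j-2}\le\nu_k/B$. The same bound applies.
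- **$h_k\le h_j-2$.** By Lemma A.1(2), $\tilde\Pi$ misranks the pair with probability at most $\mathbb E\|\tilde r^N\|/\sqrt{\nu_j}\le\sqrt{2d\nu_k/\nu_j}\le\sqrt{2d/B}\le3\varepsilon$.
- **$|h_k-h_j|\le1$ and $h_j$ is not heavy.** For each $k$, these modes $j$ have total weight at most $3\varepsilon$.

The total loss is at most $6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ gives the second bound. Neither construction depends on $a$. □
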